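# Near-Optimal Learning Rates for the Generalized Douglas Minor Component Algorithm

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** The generalized Douglas minor component (GDM) algorithm is a Hebbian rule for the minor eigenvector of a positive definite matrix pencil. The known convergence theorem for its deterministic discrete-time system requires $\eta\lambda_1\le0.2$, where $\eta$ is the learning rate and $\lambda_1$ the largest generalized eigenvalue. We prove that $\eta\lambda_1\le0.84$ suffices, in every dimension, for every initial vector in the unit ball with a nonzero minor component. The constant cannot be raised to $0.85$. For initial vectors of squared norm at most $L\ge3/2$, the best uniform constant for almost-everywhere convergence is shown to lie between $2(L-1)/L^3$ and $2/L^2$. The main proof uses a non-spherical invariant set.

**INDEX TERMS** Generalized minor component analysis, deterministic discrete-time method, invariant set, learning rate, self-stabilizing property.

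## I. INTRODUCTION

The generalized minor component (GMC) of a pair of autocorrelation matrices is the eigenvector belonging to their smallest generalized eigenvalue. It is used in beamforming, spectral estimation and classification. Hebbian rules compute it by simple repeated updates. Their speed is set by the learning rate, so one wants to know how large that rate may be.

Douglas, Kung and Amari [2] introduced a minor subspace rule that needs no normalization. Li *et al.* [1] extended its one-vector form to pencils and called it the GDM algorithm. Other adaptive methods for pencils use dimension reduction [3], coupled eigenpair estimation [4] or weighting matrices [5]. Constant learning rates are usually studied by the deterministic discrete-time (DDT) method of Zufiria [6], which was developed for principal and minor component rules in [7], [8], and for self-stabilizing rules of Douglas type in [9]. One first confines the norm of the weight vector and then compares its spectral coordinates. In this way, Theorems 2–6 of [1] give convergence of GDM from the unit ball when $\eta\lambda_1\le0.2$. We know of no larger published constant for this rule.

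We locate the best constant to within $0.01$. Let $\kappa(L)$ be the supremum of the numbers $c$ with the following property: for every positive definite pencil $(R_y,R_x)$, in every dimension, $\eta\lambda_1\le c$ makes the DDT system converge to a normalized GMC from almost every $w_0$ with $w_0^TR_xw_0\le L$. We prove

$$0.84\le\kappa(1)<0.85,\qquad \frac{2(L-1)}{L^3}\le\kappa(L)\le\frac2{L^2}\quad(L\ge3/2).\tag{1}$$

In the unit ball, convergence holds for every initial vector with a nonzero minor component, and eigenvalues may be repeated.

An estimate that tracks only the norm cannot pass $8/27\approx0.296$ (Theorem 2). We therefore use an invariant set that couples the norm with a second spectral moment. Exact gain bounds for boundedness have a precedent in Karhunen's study of Oja's subspace rule [10]. Families of ellipsoids have been used for large-step gradient descent in matrix factorization [11].

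Sections II and III set up the problem. Section IV constructs the invariant sets, and Section V proves (1). Section VI treats several components, Section VII gives examples, and Section VIII concludes.

## II. PRELIMINARIES

### A. NOTATION

The $n\times n$ matrices $R_x,R_y$ are symmetric positive definite, and $\|w\|_{R_x}^2=w^TR_xw$. A superscript $+$ denotes the value after one iteration, and $r_+=\max(r,0)$. In a polynomial displayed with $\approx$, each coefficient is rounded at its last digit. The inequalities drawn from such displays allow for the rounding.

### B. FORMULATION OF THE PROBLEM

Let $R_yv_i=\lambda_iR_xv_i$, with $v_i^TR_xv_j=\delta_{ij}$ and $\lambda_1\ge\dots\ge\lambda_n>0$. Let $P$ be the $R_x$-orthogonal projector onto the eigenspace of $\lambda_n$. A normalized GMC is a vector in that eigenspace with $\|w\|_{R_x}=1$.

## III. THE GENERALIZED MINOR COMPONENT EXTRACTION ALGORITHM

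For $\eta>0$, the DDT system of the GDM algorithm [1] is

$$w_{k+1}=w_k+\eta\left[(w_k^TR_yw_k)w_k-(w_k^TR_xw_k)^2R_x^{-1}R_yw_k\right].\tag{2}$$

Fix $a=0.84$. Write $w=\sum z_iv_i$ and $b_i=\eta\lambda_i/a$, and put

$$s=\sum z_i^2=\|w\|_{R_x}^2,\qquad x=\sum b_iz_i^2,\qquad \xi=\sum b_i^2z_i^2.$$

If $\eta\lambda_1\le a$ and $w\ne0$, then $0<\xi\le x\le s$ and $x^2\le s\xi$. With any pair $(s,x)$ we associate

$$t=\sqrt x,\quad q=ax,\quad M=1+q,\quad T=as^2,\quad m=M-T,$$

$$X=xm^2,\quad Y=M^2(s-x),\quad E_\beta=Y+(1+\beta)X,\quad r=\min\{1,\;M/T-3/4\}.$$

Then (2) reads $z_i^+=(M-Tb_i)z_i$. If all $b_i$ were $0$ or $1$, we would have $(s^+,\xi^+)=(E_0,X)$. The first lemma compares a general spectrum with this case.

**Lemma 1:** Let $\eta\lambda_1\le a$ and $w\neq0$. For $\beta\ge0$,

$$s^++\beta\xi^+\le E_\beta-(1-\beta r)T^2(x-\xi).\tag{3}$$

If $\beta<0$, $m\ge0$ and $|\beta|m^2\le T^2$, then $s^++\beta\xi^+\le E_\beta$.

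*Proof:* For $b\in[0,1]$, put $\omega=M-Tb\ge m$ and $\phi=T(m+\omega)-\omega^2$. Then

$$\omega^2=(1-b)M^2+bm^2-T^2b(1-b),\qquad b^2\omega^2=bm^2+\phi\,b(1-b).$$

We have $\phi\le2T\omega-\omega^2\le T^2$ and $\phi\le Tm+T^2/4$, so $\phi\le rT^2$. If $m\ge0$, then $\phi+m^2=(m+\omega)Tb\ge0$. Set $b=b_i$, multiply by $z_i^2$ and sum. ∎

## IV. SELF-STABILIZING ANALYSIS

### A. A NON-SPHERICAL INVARIANT SET

Let $C=\sqrt{2/a}=1.54303\ldots$. With $t=\sqrt x$, define

$$h(x)=\begin{cases}C-t+0.8t^2,&0\le t\le t_a,\\ 1.335-0.4t^2,&t_a\le t\le0.74,\\ 1.07596+(t-0.94)^2,&t\ge0.74,\end{cases}$$

where $t_a=0.4008\ldots$ is the smaller value at which the first two expressions agree. The function $h$ is continuous and convex in $x$. If $0<x\le s\le h(x)$, then $t<1.043$ and $s<C$, so $T<2$. Moreover,

$$h(x)+\beta x\ge C_\beta:=C-\frac1{4\beta+3.2}\qquad(x\ge0,\ \beta\ge0.4).\tag{4}$$

This follows on the first piece by completing the square, and beyond it from $h'\ge-0.4$.

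We shall prove that $K=\{w:s\le h(\xi)\}$ is invariant. Lemma 2 treats pairs $(s,x)$ on the graph of $h$, and Lemma 3 treats pairs below it.

**Lemma 2:** Let $0<t\le0.95$ and $s=h(x)$. There is $\beta\ge0.4$ such that, for all $0\le\Delta\le a(t\sqrt s-x)$:

(i) $E_\beta\le C_\beta$;

(ii) $\beta\le1$ or $\beta(M+\Delta-3T/4)\le T$;

(iii) $\beta f\le g$, where

$$f=q(2m+\Delta)+(M+\Delta-T/2)^2,\qquad g=as\,[2(s-1)+(2s-1)(2q+\Delta)].$$

*Proof:* Note that $\Delta\le as/4$.

*Case 1: $t\le t_a$.* Take $\beta=1+1/(2t)$. Here

$$-m=1-2aCt+1.6aCt^2-1.344t^3+0.5376t^4.$$

On expansion, all terms of order below $t^3$ cancel exactly in

$$(2+7.2t)(C_\beta-E_\beta)=t^3(c_0+tQ(t)).$$

Here $c_0\approx0.271$ and

$$Q\approx16.094-70.703t+113.445t^2-117.226t^3+91.179t^4-47.427t^5+18.612t^6-4.162t^7.$$

On $[0,0.401]$ we have $Q'\le-70.7+227t-205t^2<0$. Since $Q(0.401)>0.3$, (i) follows.

Next, $1.27\le s<1.25^2$, so $\Delta\le\bar\Delta:=1.05t-0.84t^2<0.29$. Also $m<-0.21$, so $f\le(M+\Delta-T/2)^2$ on $[0,\bar\Delta]$. Expanding $T$ gives

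$$0\le M-T/2\le t(1.3-0.34t),\qquad M+\bar\Delta-T/2\le t(2.35-1.18t).$$

At $\Delta=0$ we obtain $\beta f<0.5<0.576\le g$. At $\Delta=\bar\Delta$,

$$\beta f\le t(t+0.5)(2.35-1.18t)^2\le3.2t<0.576+1.642(1.05t+0.84t^2)\le g.$$

Convexity of $\beta f-g$ in $\Delta$ gives (iii). Finally, $\beta(M+\Delta-T/2)<1.7<(1+\beta/4)T$, which gives (ii).

*Case 2: $t_a\le t\le0.74$.* Write $x=0.35+u$, so that $|u|\le0.2$. Take

$$\beta=\frac{0.636-0.72u}{D},\qquad D=0.455+0.9u.$$

Then $\beta>0.7$, $C_\beta=C-D/4$ and $(1+\beta)x\le0.86+0.6u$. Also $m=0.094459+1.64304u-0.1344u^2$. Hence $E_\beta+D/4$ is at most

$$Y+(0.86+0.6u)m^2+D/4\approx1.53632-0.00995u+0.03879u^2+0.23686u^3-0.2495u^4+0.0108u^5.$$

This is below $1.542$, which proves (i).

The function $\beta f-g$ increases with $\Delta$. Indeed, $\partial_\Delta f\ge2+3q-T\ge3.6D$, so $\beta\,\partial_\Delta f>1.7>\partial_\Delta g$. It therefore suffices to check (ii) and (iii) at $\Delta=as/4$. There, expansion in $u$ gives

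$$f\le1.024+3.5u+3.91u^2,\qquad g\ge1.56+0.227u-1.62u^2,$$

$$M+\Delta-3T/4\le0.646+1.36u,\qquad T\ge1.199-0.803u.$$

Consequently,

$$D(g-\beta f)\ge0.058-0.019|u|-0.5u^2-1.36|u|^3>0,$$

$$D\,[T-\beta(M+\Delta-3T/4)]\ge0.134-0.314|u|>0.$$

*Case 3: $0.74\le t\le0.95$.* Write $t=0.78+u$. Take $\beta=0.6$ for $u<0$ and $\beta=0.4$ for $u\ge0$, so that (ii) holds. Expansion gives

$$Y\approx1.12603-2.33959u-5.34638u^2+\theta_1u^3,\qquad-7.7\le\theta_1\le-6.7,$$

$$X\approx0.14713+1.51576u+4.70717u^2+\theta_2u^3,\qquad3.2\le\theta_2\le3.7.$$

Thus (i) follows from

$$E_{0.6}\le1.3617+0.085u+2.19u^2<1.362<C_{0.6}\qquad(-0.04\le u<0),$$

$$E_{0.4}\le1.3321-0.217u+1.244u^2\le1.3321<C_{0.4}\qquad(0\le u\le0.17).$$

Since $1.075\le s\le1.116$, we have $\Delta\le0.24$ and

$$f\le\hat f:=q(0.06+2q+\Delta)+(0.515+q+\Delta)^2,\qquad g\ge\hat g:=0.135+1.038(2q+\Delta).$$

Here $q\in[0.45,0.76]$, with $q\le0.52$ when $u<0$. The function $\beta\hat f-\hat g$ is convex in each of $q$ and $\Delta$, so only the corners need checking. For $\Delta\in\{0,0.24\}$, the ratio $\hat g/\hat f$ exceeds $0.63$ at $q=0.45$ and $q=0.52$, and exceeds $0.53$ at $q=0.76$. This proves (iii). ∎

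**Lemma 3:** If $0<x\le s\le h(x)$, then $E_0\le h(X)$. If also $\sqrt X\le t_a$, there is $\beta\ge0.4$ with $\beta r\le1$ and $E_\beta\le C_\beta$.

*Proof:* We begin with three bounds.

- We have $m\le1+a(s-s^2)\le1.21$.
- If $m\le0$, then $\sqrt X\le t(1-at^2)<0.43$.
- If $t\ge0.95$, then $m\ge1+ax-ah(x)^2>0.785$, because the middle expression increases for $t\in[0.95,1.043]$. Thus $\sqrt X\le0.74$ implies $t<0.95$.

*Case 1: $\sqrt X\ge0.74$.* Then $m>0$ and $0.61<t<1.043$. The claim is equivalent to $Y+1.88tm\le1.07596+0.94^2$. Maximizing the left side over all real $s$ gives

$$Y+1.88tm\le0.94^2-(tM-0.94)^2+\frac{M^4}{6.3168\,t}.$$

It remains to show that $N=6.3168\,t\,[1.07596+(tM-0.94)^2]-M^4$ is nonnegative. With $t=0.9+u$ and $|u|\le0.3$,

$$N\approx0.00585-0.0402u+34.66u^2+92.44u^3+95.60u^4+53.30u^5+14.42u^6+0.87u^7-0.50u^8.$$

The terms of degree at least four sum to at least $79u^4$. Also $34.65-92.45|u|+79u^2>7$. Hence $N\ge0.0058-0.041|u|+7u^2>0$.

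*Case 2: $\sqrt X\le t_a$.* Keep $x$ fixed and let $s$ vary over $[x,h(x)]$. Define

$$J(s)=\min\left\{E_\beta+\frac1{4\beta+3.2}:\ \beta>-0.8,\ \beta r\le1\right\}.$$

Substituting $p=1/(2\beta+1.6)$ shows that

$$J=Y+0.2X+\frac X{2p}+\frac p2,\qquad p=\max(\sqrt X,p_0)>0,\qquad p_0=\frac{r_+}{2+1.6r_+}\le\frac5{18}.$$

Parts (i) and (ii) of Lemma 2, with $\Delta=0$, give $J(h(x))\le C$. We show that the locally Lipschitz function $J$ is increasing.

The expression $X/(2p)+p/2$ has partial derivative in $[0,1]$ with respect to $\sqrt X$, and in $[0,1/2]$ with respect to $p_0$. The quantity $p_0$ varies only where $0<r<1$. There,

$$|p_0'(s)|=\frac{r+3/4}{s(1+0.8r)^2}\le\frac{\sqrt a\,(r+3/4)^{3/2}}{(1+0.8r)^2}<0.66,$$

the last fraction being largest at $r=3/4$. Where $m<0$, $X$ increases with $s$, so $J'\ge M^2-0.33>0$ almost everywhere. Where $m>0$,

$$J'\ge M^2-2\sqrt q\,G(T)-0.33,\qquad G(T)=\sqrt T\,[1+0.4t(M-T)].$$

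The function $G$ increases as long as $1.2tT\le1+0.4tM$. If $t\le0.8$, this covers $T\le M$, and

$$M^2-2\sqrt q\,G\ge M^2-2\sqrt{qM}\ge M^2-2q-M/2\ge7/16.$$

If $0.8<t\le0.95$, then $T\le1.01$ and $G\le G(1.01)\le1.005(1+0.38q)$. Using $2\sqrt q\le M$,

$$M^2-2\sqrt q\,G\ge M(0.618q-0.005)>7/16.$$

Thus $J'>0$ almost everywhere, and $J(s)\le C$. At the given pair $(s,x)$ we have $p\le t_a$, so the minimizing $\beta$ exceeds $0.4$. This is the second assertion, and (4) then gives the first.

*Case 3: $t_a\le\sqrt X\le0.74$.* The claim is $E_{0.4}\le1.335$. If $s\le0.82$, then

$$E_0=s[1+q(1-s)]^2+a^2s^3x(s-x)\le s[1+as(1-s)]^2+a^2s^5/4<1.11<h(X),$$

because the last polynomial increases on $[0,0.82]$.

For $s\ge0.82$ we have $\partial_s^2E_{0.4}=5.6q(3T-M)\ge0$. Fix $x$, and take the maximal subinterval of $[\max(x,0.82),h(x)]$ that contains $s$ and on which $t_a\le\sqrt X\le0.74$. By convexity, it suffices to check its endpoints. Each endpoint is of one of the following kinds:

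- $\sqrt X\in\{0.74,t_a\}$, covered by Cases 1 and 2;
- $s=0.82$, covered above;
- $s=x$, where $E_0=X<1$;
- $s=h(x)$, covered by Lemma 2(i) and (4). ∎

**Theorem 1:** If $\eta\lambda_1\le0.84$, then (2) maps $K$ into itself. The set $K$ contains the ball $s\le1.075$, and $\max_Ks<C$.

*Proof:* The last two statements hold because $h>1.075$, $K$ is closed, and $s<C$ on $K$. The origin is fixed, so let $0\ne w\in K$.

*First suppose $s\le h(x)$.* If $\sqrt X\le t_a$, then Lemma 3, (3) and (4) give

$$s^++\beta\xi^+\le C_\beta\le h(\xi^+)+\beta\xi^+.$$

Otherwise let $-\beta$ be a subgradient of $h$ at $X$, so that $\beta\le0.4$. We claim that $s^++\beta\xi^+\le E_\beta$. For $\beta\ge0$ this follows from (3). For $\beta<0$ we have $0<m\le1.21$ and $|\beta|=1-0.94/(tm)$. Since $(t-0.776)/t^9<0.33$ for $t>0$,

$$|\beta|m^2\le1.21^2(1-0.776/t)\le a^2t^8\le T^2,$$

and the second part of Lemma 1 applies. Lemma 3 and convexity now give

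$$s^+\le h(X)-\beta(\xi^+-X)\le h(\xi^+).$$

*Now suppose $h(x)<s\le h(\xi)$.* Choose $\bar x\in[\xi,x)$ with $h(\bar x)=s$. Since $h(\bar x)>h(x)$, we have $\sqrt{\bar x}<0.94$. Let bars denote values at $(s,\bar x)$, and put $\delta=x-\bar x$ and $\Delta=a\delta$. Because $x\le\sqrt{s\xi}\le\sqrt{s\bar x}$, Lemma 2 applies at $(s,\bar x)$ with this $\Delta$. Take $\beta,f,g$ from it.

As $M=\bar M+\Delta$, part (ii) gives $\beta r\le1$. Direct expansion gives the identities

$$E_0-T^2\delta=\bar E_0-g\delta,\qquad X+(Tm+T^2/4)\delta=\bar X+f\delta.$$

Insert $x-\xi\ge\delta$ and then $rT^2\le Tm+T^2/4$ into (3). By parts (iii) and (i),

$$s^++\beta\xi^+\le\bar E_\beta+(\beta f-g)\delta\le C_\beta.$$

By (4), $w^+\in K$. ∎

### B. INVARIANT BALLS

For $L>0$, put $L_*=\max(L,3/2)$ and

$$\gamma(L)=\frac{2(L_*-1)}{L_*^3}=\max_{s\ge L}\frac{2(s-1)}{s^3}.$$

In particular, $\gamma(1)=8/27$.

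**Theorem 2:** Let $R_x$ be fixed, and let $R_y$ change arbitrarily from step to step subject to $\eta\lambda_1\le c$. If $c\le\gamma(L)$, the ball $s\le L_*$ is invariant. If $c>\gamma(L)$ and $n\ge2$, some such sequence of matrices produces an unbounded orbit with $s_0=L$.

*Proof:* Apply (3) with $\beta=0$ and $c$ in place of $a$. With $q=\eta w^TR_yw\le cs$, this gives

$$s^+\le s+qs\,[\psi(s)-(2s-1)q],\qquad\psi(s)=2-2s+cs^3.\tag{5}$$

Let $c\le\gamma(L)$. On $[3/2,L_*]$ we have $\psi\le0$, so $s^+\le s$. On $[1/2,3/2]$ we have $\psi\le\frac8{27}(s+3)(\frac32-s)^2$, so

$$s^+-s\le(8/27)^2s^2(s+3)(3/2-s)^2\le3/2-s.$$

For $s\le1/2$, $s^+\le(1+q)^2s<1$.

Let $c>\gamma(L)$, so that $\psi>0$ on $[L,\infty)$. Equality holds in (5) when $\eta R_x^{-1/2}R_yR_x^{-1/2}$ is $c$ times a rank-one orthogonal projector. Rotating the projector produces any $q\in[0,cs]$. The choice $q=\min\{cs,\psi/(4s)\}$ increases $s$ by at least $qs\psi/2$, and a nearby admissible positive definite matrix increases it by at least $qs\psi/4$. This bound is a positive continuous function of $s$, so $s_k\to\infty$. ∎

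## V. CONVERGENCE ANALYSIS

The pencil is fixed from now on. The next lemma follows the coordinate-ratio argument of [1], [7], [8], but allows negative multipliers.

**Lemma 4:** Suppose that $\eta\lambda_1\le0.84$, $Pw_0\ne0$, $\sup_ks_k\le2$ and $\sup_k\eta\lambda_1s_k^2<2$. Then $w_k\to w_*=Pw_0/\|Pw_0\|_{R_x}$, and

$$\limsup_{k\to\infty}\|w_k-w_*\|_{R_x}^{1/k}\le\max\Big\{|1-2\eta\lambda_n|,\ \max_{\lambda_i>\lambda_n}[1-\eta(\lambda_i-\lambda_n)]\Big\}<1.\tag{6}$$

The inner maximum is omitted if all eigenvalues coincide.

*Proof:* Put $\alpha=\eta\lambda_n$ and $\mu_i=1+q-\eta\lambda_is^2$, so that $z_i^+=\mu_iz_i$. Since $q\ge\alpha s$, there is $\varepsilon>0$ such that, along the orbit,

$$\mu_n+\mu_i\ge2-\eta\lambda_1s^2+\alpha s(2-s)\ge\varepsilon,\qquad\mu_n-\mu_i=\eta(\lambda_i-\lambda_n)s^2.\tag{7}$$

Thus $\mu_n\ge\varepsilon/2$, and $Pw_k=\rho_kw_*$ with $\rho_k>0$. The ratio $\rho_k^2/s_k$ is nondecreasing.

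If $s\le1$, then $z^Tz^+=s[1+q(1-s)]\ge s$, so $s^+\ge s$. If $s>1$, then $s^+\ge\varepsilon^2\rho_0^2/(4s_0)$. Hence $s_k$ and $\rho_k$ are bounded away from zero. By (7), $|\mu_i|/\mu_n$ stays uniformly below one whenever $\lambda_i>\lambda_n$. So $e_k=\|w_k-Pw_k\|_{R_x}$ tends to zero geometrically.

Now $\rho_{k+1}=F(\rho_k)+O(e_k^2)$, where $F(\rho)=\rho(1+\alpha\rho^2-\alpha\rho^4)$ satisfies

$$F(\rho)-1=(\rho-1)[1-\alpha\rho^3(1+\rho)].$$

For $\rho\le1$ we have $F(\rho)-1\le(1-\rho)(1.69\rho^2-1)\le0.04$. For $\rho>1$ we have $F(\rho)<\rho$, with a uniform decrease when $\rho\ge1.04$. Therefore $\rho_k\le1.05$ eventually.

Since $0.84\cdot1.05^3\cdot2.05<2$, the bracket above eventually has modulus uniformly below one. Thus $\rho_k\to1$. Finally, the bracket tends to $1-2\alpha$ and $\mu_i$ tends to $1-\eta(\lambda_i-\lambda_n)$, which gives (6). ∎

**Theorem 3 (main theorem):** If $\eta\lambda_1\le0.84$, $\|w_0\|_{R_x}^2\le1.075$ and $Pw_0\ne0$, then the iterates of (2) converge to $Pw_0/\|Pw_0\|_{R_x}$ and satisfy (6). If $\lambda_n$ is simple, the limit is $\operatorname{sign}(w_0^TR_xv_n)\,v_n$.

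*Proof:* By Theorem 1, $\sup_ks_k<C<2$. Since $aC^2=2$, Lemma 4 applies. ∎

**Theorem 4:** Let $L\ge3/2$ and $\eta\lambda_1\le2(L-1)/L^3$. For almost every $w_0$ with $\|w_0\|_{R_x}^2\le L$, the iterates converge to a normalized GMC.

*Proof:* By Theorem 2, $s_k\le L$. While $s\ge3/2$, (5) shows that $s$ falls by at least $3(\eta\lambda_n)^2$ per step. The orbit therefore enters the ball $s\le3/2$, which is invariant and on which $\eta\lambda_1s^2\le2/3$.

Lemma 4 applies from then on, unless $Pw_0=0$ or an earlier multiplier $\mu_n$ vanished. Each such multiplier is a polynomial in $w_0$ that equals one at the origin. The exceptional set therefore has measure zero. ∎

**Theorem 5:** Let $n\ge2$. Suppose that either $(L,c)=(1,0.85)$, or $L\ge3/2$ and $c>2/L^2$. Then there are a pencil with distinct positive eigenvalues and a learning rate with $\eta\lambda_1<c$ for which $\|w_k\|_{R_x}\to\infty$ on a nonempty open set of initial vectors with $\|w_0\|_{R_x}^2<L$.

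*Proof:* For any nonnegative spectrum, $\mu_1\le1-\eta\lambda_1s(s-1)$. Hence the condition

$$\eta\lambda_1z_1^2(z_1^2-1)>2\tag{8}$$

persists once it holds, and forces $|z_1|\to\infty$. Reaching (8) at a given step is an open condition on the eigenvalues and the initial coordinates. It therefore suffices to reach (8) from one point with $s\le L$ in the limiting case $\eta\lambda_1=c$, $\lambda_2=\dots=\lambda_n=0$.

In that case $t=|z_1|$ and $y=s-t^2$ evolve by

$$t^+=t\,|1+ct^2-c(t^2+y)^2|,\qquad y^+=(1+ct^2)^2y.\tag{9}$$

Put $V=y+t$, and suppose that

$$t>0,\qquad y\ge1,\qquad cy^2>1,\qquad cV^2>2.\tag{10}$$

Then $t^+\ge t(cy^2+ct^2-1)>0$ and $V^+\ge V+t(cV^2-2)$. So (10) persists, and both $y$ and $V$ increase.

Assume that $t_k$ is bounded. Then $cy_k^2\le2$ for all $k$, since otherwise $t_k$ would grow geometrically. Boundedness of $y_k$ forces $t_k\to0$ by (9). But then $\lim y_k=\lim V_k>\sqrt{2/c}$, a contradiction. Thus (10) leads to (8).

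If $L\ge3/2$ and $c>2/L^2$, then (10) holds initially for $y$ close to $L$ and small $t>0$. If $c=0.85$, start on the unit sphere at $(t,y)=(0.9,0.19)$. Table 1 gives $cV_3^2>2.002$, so (10) holds at step three. ∎

**TABLE 1.** The orbit of (9) for $c=0.85$, rounded to six decimals.

| $k$ | 0 | 1 | 2 | 3 |
|---|---|---|---|---|
| $t_k$ | 0.900000 | 0.754650 | 0.327922 | 0.113602 |
| $y_k$ | 0.190000 | 0.541696 | 1.193070 | 1.421137 |

*Remark 1:* Theorems 3–5 prove (1). In particular, $\kappa(L)\sim2/L^2$ as $L\to\infty$, so the admissible learning rate falls with the fourth power of the initial norm.

*Remark 2:* The hypothesis $Pw_0\ne0$ is necessary, because $\ker P$ is invariant. The upper bounds in (1) concern guarantees valid for all pencils. A particular pencil may tolerate a larger rate.

## VI. MULTIPLE GENERALIZED MINOR COMPONENT EXTRACTION

We use the deflation of [1], with the stages run one after another. Stage $j$ applies (2) with $R_y$ replaced by $R_y+\tau\sum_{i<j}R_xu_iu_i^TR_x$, where $u_i$ is the limit of stage $i$.

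**Theorem 6:** Let the eigenvalues be distinct, let $2\le n_{mc}\le n$, and suppose that

$$\tau>\lambda_{n-n_{mc}+1}-\lambda_n,\qquad\eta\max\{\lambda_1,\ \lambda_{n-n_{mc}+2}+\tau\}\le0.84.$$

If $\|w_{j,0}\|_{R_x}^2\le1.075$ and $w_{j,0}^TR_xv_{n-j+1}\ne0$ for all $j\le n_{mc}$, then $u_j=\pm v_{n-j+1}$ for these $j$.

*Proof:* By induction, the pencil of stage $j$ has eigenvectors $v_i$. Its eigenvalues are $\lambda_i$ for $i\le n-j+1$ and $\lambda_i+\tau$ otherwise. The smallest is $\lambda_{n-j+1}$ and is simple, and the largest is at most $0.84/\eta$. Apply Theorem 3. ∎

*Remark 3:* With $\tau>\lambda_1$ as in [1], the condition $\eta(\lambda_1+\tau)\le0.84$ suffices for any number of components. Theorem 7 of [1] assumes $\eta[\lambda_1+(n_{mc}-1)\tau]\le0.2$, but it deflates with the current iterates. Theorem 6 does not cover that concurrent version.

## VII. NUMERICAL EXAMPLES

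The values below are evaluations of the proved bounds.

### A. EXAMPLE 1: CONVERGENCE

The test pencil of [1] has $\lambda_1=2.7015$, $\lambda_5=0.4561$ and $\lambda_6=0.2028$. The earlier condition allows $\eta$ up to about $0.074$, where the factor in (6) is about $0.981$. Theorem 3 allows $\eta$ up to about $0.311$, where it is about $0.921$. The corresponding asymptotic number of iterations per decimal digit falls from about 122 to about 28.

### B. EXAMPLE 2: SELF-STABILITY

For initial vectors with $\|w_0\|_{R_x}\le10$, (1) gives $1.98\times10^{-4}\le\kappa(100)\le2\times10^{-4}$. The guaranteed range is within one percent of the best possible.

## VIII. CONCLUSION

The DDT system of the GDM algorithm converges from every point of the unit ball with a nonzero minor component when $\eta\lambda_1\le0.84$. This statement is false with $0.85$ in place of $0.84$. For large initial balls, the best uniform constant for almost-everywhere convergence is asymptotic to $2/L^2$. We have not determined the exact value of $\kappa(1)$ within $[0.84,0.85)$, and the analysis does not cover the stochastic algorithm driven by estimated matrices.

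## REFERENCES

[1] H. Li, B. Du, X. Kong, Y. Gao, C. Hu, and X. Bian, "A generalized minor component extraction algorithm and its analysis," *IEEE Access*, vol. 6, 2018, doi: 10.1109/ACCESS.2018.2852060.

[2] S. C. Douglas, S.-Y. Kung, and S. Amari, "A self-stabilized minor subspace rule," *IEEE Signal Process. Lett.*, vol. 5, no. 12, 1998.

[3] T. D. Nguyen, N. Takahashi, and I. Yamada, "An adaptive extraction of generalized eigensubspace by using exact nested orthogonal complement structure," *Multidimensional Syst. Signal Process.*, vol. 24, no. 3, 2013.

[4] X. Feng, X. Kong, Z. Duan, and H. Ma, "Adaptive generalized eigen-pairs extraction algorithms and their convergence analysis," *IEEE Trans. Signal Process.*, vol. 64, 2016.

[5] Y. Gao and Z. Xu, "Multiple generalized eigenvalue decomposition algorithm in parallel based on weighted matrix," *Acta Automatica Sinica*, vol. 49, no. 12, 2023.

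[6] P. J. Zufiria, "On the discrete-time dynamics of the basic Hebbian neural network node," *IEEE Trans. Neural Netw.*, vol. 13, no. 6, 2002.

[7] Z. Yi, M. Ye, J. C. Lv, and K. K. Tan, "Convergence analysis of a deterministic discrete time system of Oja's PCA learning algorithm," *IEEE Trans. Neural Netw.*, vol. 16, no. 6, 2005.

[8] D. Peng and Z. Yi, "Convergence analysis of a deterministic discrete time system of Feng's MCA learning algorithm," *IEEE Trans. Signal Process.*, vol. 54, no. 9, 2006.

[9] X. Kong, C. Hu, and C. Han, "On the discrete-time dynamics of a class of self-stabilizing MCA extraction algorithms," *IEEE Trans. Neural Netw.*, vol. 21, no. 1, 2010.

[10] J. Karhunen, "Stability of Oja's PCA subspace rule," *Neural Comput.*, vol. 6, no. 4, 1994.

[11] J. Moon, "State-dependent Lyapunov analysis of rank-1 matrix factorization," arXiv:2604.26993, 2026.
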